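\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}

\title{Subspace Newton's Method with Logarithmic Support Identification for $\ell_0$-Regularized Problems with Box Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye and Li proved that a subspace Newton's method for the box-constrained $\ell_0$-regularized problem converges globally, and quadratically after an unspecified number of iterations. We show that their method can need $n-1$ iterations to reach its final support, even on a well-conditioned quadratic in $n$ variables. We then give a method that uses different thresholds for entering and leaving the support and separates them in stages. It keeps their convergence theorem, for a dimension-free range of the parameter $\tau$ and without strict complementarity. If the loss has a bounded restricted condition number $\kappa$, then for every $\tau$ admitted by Ye and Li it finds the support of a $\tau$-stationary point in $O(\log n)$ iterations, after a warm-up that is logarithmic in the initial gap. No condition on signal strength is needed, and the start of the quadratic phase is bounded explicitly. For an $L$-smooth loss, a wide box and a fixed $\tau L<\kappa^{1-J}$, the count is $O(n^{1/J})$. The logarithmic order is optimal for deterministic methods, and for $\tau L>\kappa^{-1/2}$ every method needs $\Omega(n/\log n)$ derivative evaluations.
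\end{abstract}

\section{Introduction}

Counting nonzero entries is a basic modelling device in compressed sensing \cite{CRT} and variable selection \cite{BKM}, where the unknowns often come with natural bounds. This leads to the problem
\begin{equation}\label{P}
\min_{x}\ \phi(x):=f(x)+\lambda\|x\|_0\quad\text{s.t.}\quad x\in\Omega:=\{x\in\R^n: -l\le x\le u\},
\end{equation}
with $f$ twice continuously differentiable, $\lambda>0$, and positive vectors $l,u$.

Without the box, the standard first-order method is iterative hard thresholding \cite{BD}, and the Newton method NL0R \cite{ZPX} converges globally and quadratically. The active set methods of \cite{JJL,HJLL} recover the support quickly, but their guarantees concern least squares with a nearly orthogonal design and a sufficiently strong signal. For convex regularizers, the time needed to identify the support has been bounded in terms of a nondegeneracy margin \cite{NSH}.

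With the box, Lu \cite{Lu} analyzed proximal iterative hard thresholding (PIHT). He bounded its number of support changes by a multiple of $\Delta/\lambda$, where $\Delta$ is the initial objective gap. Wu, Pan and Yang \cite{WPY} obtained superlinear convergence of a projected regularized Newton method under an error bound. Further Newton-type methods for related sparse models are given in \cite{WWHPY,XTY}. The closest work is that of Ye and Li \cite{YL}, whose method BNL0R solves one linear system per iteration. Their main theorem assumes that $f$ is strongly smooth with constant $L$, and that strict complementarity and local strong convexity hold at an accumulation point. It also imposes a bound on the parameter $\tau$ which forces $\tau L<2/n$. It concludes that the iterates converge to a strict local minimizer, and that for sufficiently large $k$ the Newton step is accepted and the rate is quadratic.

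Such a rate takes effect only after the support has settled. We therefore ask how soon this can be made to happen. We know of no earlier worst-case bound for \eqref{P} that is sublinear in $n$ without a margin or signal-strength assumption.

Our contributions are the following. Firstly, we propose a subspace Newton's method based on thresholding with hysteresis, again with one linear system per iteration. It satisfies all conclusions of the theorem in \cite{YL} under weaker hypotheses (Theorem~\ref{thm1}). Secondly, and this is the main result, under restricted strong convexity we bound explicitly the iteration at which the support freezes and the iteration at which quadratic convergence starts (Theorem~\ref{thm2}). Thirdly, we prove lower bounds. The table gives the cost of finding the support of a $\tau$-stationary point, for a fixed condition number $\kappa>1$, a wide box (Section~\ref{sec:hyst}) and $\Delta/\lambda$ polynomial in $n$.

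\begin{center}
\begin{tabular}{lll}
\toprule
Range of $\tau$ & Algorithm 1 & Lower bound for all methods\\
\midrule
$\tau L\asymp 1/n$, as in \cite{YL} & $O(\log n)$ & $\Omega(\log n)$, deterministic\\
fixed $\tau L<\kappa^{1-J}$ & $O(n^{1/J})$ & $\Omega(\log n)$, deterministic\\
fixed $\tau L\in(\kappa^{-1/2},1)$ & $O(n)$ & $\Omega(n/\log n)$, randomized\\
\bottomrule
\end{tabular}
\end{center}
By comparison, for every $\tau$ there is a quadratic with $\kappa=11/5$ on which BNL0R and PIHT need at least $n-1$ iterations (Proposition~\ref{prop:slow}).

Several ingredients have precedents. Dispensing with strict complementarity is classical for bound constraints \cite{FJS}, and we claim no novelty for that local argument. Different criteria for adding and deleting variables appear in forward-backward selection \cite{Zhang}. Our switching cost resembles the dissipation distance of rate-independent systems \cite{MR}, and the rescaling \eqref{scale} is familiar from \cite{KNS}. The lower bounds adapt resisting oracles \cite{NY}, hidden chains \cite{Nem}, and the shift argument for spatially coupled recursions \cite{YJNP}. The new elements are Lemma~\ref{lem:gap}, which bounds a global gap at one level of hysteresis by a local residual at the previous level, and the continuation built on it.

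Section 2 relates $\tau$-stationary points to thresholding with hysteresis. Section 3 states the method and Section 4 analyzes it. Section 5 contains the lower bounds, and Section 6 concludes.

\medskip\noindent
Notations. We write $S(x)$ for the support of $x$, $\Omega_i=[-l_i,u_i]$, and $\Omega_S=\{x\in\Omega:S(x)\subseteq S\}$. Subscripts on $\nabla f$ and $\nabla^2f$ select rows and columns. The norm $\|\cdot\|$ is Euclidean, $\Pi$ denotes projection, and $\triangle$ denotes symmetric difference. Finally $t_+=\max\{t,0\}$ and $\log_+t=\log\max\{t,1\}$.

\section{$\tau$-stationary point and thresholding with hysteresis}

Throughout, $f$ is strongly smooth on $\Omega$, that is,
\begin{equation}\label{smooth}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\qquad(x,y\in\Omega),
\end{equation}
and $\tau$ satisfies
\begin{equation}\label{tau}
0<\tau<\min\{1/L,\ a/(2\lambda)\},\qquad a:=\min_i\min\{l_i^2,u_i^2\}.
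\end{equation}
Every $\tau$ allowed by the convergence theorem of \cite{YL} satisfies \eqref{tau}. We put
\[
z(x):=x-\nabla f(x)/L,\qquad w(x):=\Pi_\Omega(z(x)).
\]

\subsection{Formulation of $\tau$-stationary point}

\begin{definition}[\cite{YL}]
A point $x\in\Omega$ is $\tau$-stationary if it minimizes $\frac12\|y-v\|^2+\tau\lambda\|y\|_0$ over $y\in\Omega$, where $v=x-\tau\nabla f(x)$.
\end{definition}

By \cite[Lemma 2.1]{YL}, the minimizers have $y_i=\Pi_{\Omega_i}(v_i)$ if $|v_i|>\sqrt{2\tau\lambda}$, $y_i=0$ if $|v_i|<\sqrt{2\tau\lambda}$, and either value in case of equality. The condition $x_i=\Pi_{\Omega_i}(x_i-t\nabla_if(x))$ does not depend on $t>0$. Hence $x$ is $\tau$-stationary if and only if
\begin{equation}\label{char}
\begin{cases}
x_i=w_i(x)\ \text{ and }\ |x_i|\ge\sqrt{2\tau\lambda}, & i\in S(x),\\
|\nabla_if(x)|\le\sqrt{2\lambda/\tau}, & i\notin S(x).
\end{cases}
\end{equation}

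\subsection{Thresholding with hysteresis}\label{sec:hyst}

Define
\[
\underline\mu:=\tau L\lambda,\qquad
\overline\mu:=\max_{0\le t\le\sqrt a}\Big(t\sqrt{2\lambda/\tau}-\tfrac L2t^2\Big),\qquad
\mu:=\sqrt{\underline\mu\,\overline\mu},\qquad
\nu:=\sqrt{\overline\mu/\underline\mu}.
\]
The choice $t=\sqrt{2\tau\lambda}$ shows that $\overline\mu>\lambda$, and maximizing over all $t$ shows that $\overline\mu\le\lambda/(\tau L)$. Thus $\mu\le\lambda$ and $\nu>(\tau L)^{-1/2}>1$. We call the box \emph{wide} if $a\ge2\lambda/(\tau L^2)$. In that case $\mu=\lambda$ and $\nu=1/(\tau L)$.

For $h\ge1$, we charge $\mu h$ for each index that enters the support and refund $\mu/h$ for each index that leaves it:
\[
D_h(x,y):=\mu h\,|S(y)\setminus S(x)|-\frac\mu h\,|S(x)\setminus S(y)|.
\]
This equals $\frac\mu2(h+h^{-1})(\|y\|_0-\|x\|_0)+\frac\mu2(h-h^{-1})|S(x)\triangle S(y)|$, so $D_h$ satisfies the triangle inequality. Since $h\ge2-h^{-1}$, we also have
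\begin{equation}\label{Dlow}
D_h(x,y)\ge\mu(\|y\|_0-\|x\|_0)+\mu(1-h^{-1})\,|S(x)\triangle S(y)|.
\end{equation}

Given $x\in\Omega$, let $q_i(t):=-\nabla_if(x)(t-x_i)-\frac L2(t-x_i)^2$. Its unique maximizer on $\Omega_i$ is $w_i(x)$. Define the continuous nonnegative functions
\[
\chi_i(x):=q_i(w_i(x)),\qquad G_i(x):=\chi_i(x)-q_i(0)=\max_{t\in\Omega_i}L\big(z_i(x)t-t^2/2\big).
\]
Note that $G_i(x)>0$ implies $w_i(x)\ne0$, and that $G_i(x)=\chi_i(x)$ if $x_i=0$. The \emph{residual} at level $h$ is
\begin{equation}\label{rho}
\rho_h(x):=\max_{y\in\Omega}\Big\{\sum_iq_i(y_i)-D_h(x,y)\Big\}.
\end{equation}
The problem in \eqref{rho} is separable. Comparing $y_i=0$ with $y_i=w_i(x)$ gives
\begin{equation}\label{rhosum}
\rho_h(x)=\sum_{i\in S(x)}\big[\chi_i(x)+(\mu/h-G_i(x))_+\big]+\sum_{i\notin S(x)}(G_i(x)-\mu h)_+,
\end{equation}
and the maximum is attained at the point $\cT_h(x)$ with entries
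\[
[\cT_h(x)]_i:=
\begin{cases}
w_i(x), & \text{if } x_i\ne0 \text{ and } G_i(x)>\mu/h,\\
w_i(x), & \text{if } x_i=0 \text{ and } G_i(x)>\mu h,\\
0, & \text{otherwise.}
\end{cases}
\]
By \eqref{smooth},
\begin{equation}\label{Tdesc}
f(\cT_h(x))+D_h(x,\cT_h(x))\le f(x)-\rho_h(x).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $x,y\in\Omega$.
\begin{itemize}
\item[(i)] If $\rho_\nu(x)=0$, then $x$ is $\tau$-stationary.
\item[(ii)] $|\sqrt{G_i(x)}-\sqrt{G_i(y)}|\le\sqrt{L/2}\,|z_i(x)-z_i(y)|$ for every $i$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $i\in S(x)$. By \eqref{rhosum}, $\chi_i(x)=0$ and $G_i(x)\ge\mu/\nu=\tau L\lambda$. The first relation gives $x_i=w_i(x)$. If $x_i$ is interior to $\Omega_i$, then $G_i(x)=Lx_i^2/2$, so $x_i^2\ge2\tau\lambda$. Otherwise $x_i^2\ge a>2\tau\lambda$. For $i\notin S(x)$,
\[
\overline\mu=\mu\nu\ge G_i(x)\ge\max_{0\le t\le\sqrt a}\big(|\nabla_if(x)|t-Lt^2/2\big).
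\]
The maximum defining $\overline\mu$ is attained at some $t>0$, so $|\nabla_if(x)|\le\sqrt{2\lambda/\tau}$. Hence \eqref{char} holds.

(ii) As a function of $z_i$, the quantity $\sqrt{2G_i/L}$ equals $|z_i|$ on $\Omega_i$. It equals $\sqrt{2u_iz_i-u_i^2}$ for $z_i\ge u_i$, and $\sqrt{2l_i|z_i|-l_i^2}$ for $z_i\le-l_i$. This function is continuous, and its slope is at most one in modulus.
\end{proof}

\subsection{Relation to global minimizer}

The next lemma is the key to the paper. It says that a point with a small residual at level $h$ nearly minimizes $f+D_{\Lambda h}(x,\cdot)$ \emph{globally}, as soon as $\Lambda$ exceeds the condition number. For $0<c\le L$ and $t\in\Omega_i$, we shall use
\begin{equation}\label{scale}
-\nabla_if(x)(t-x_i)-\frac c2(t-x_i)^2=\frac Lc\,q_i\Big(x_i+\frac cL(t-x_i)\Big)\le\frac Lc\,\chi_i(x).
\end{equation}

\begin{lemma}\label{lem:gap}
Let $0<\ell\le L$, $\kappa=L/\ell$, $\Lambda>\kappa$ and $h\ge1$. Suppose that $x,y\in\Omega$ satisfy
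\begin{equation}\label{sc}
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\ell2\|y-x\|^2.
\end{equation}
Then
\[
f(x)-f(y)-D_{\Lambda h}(x,y)\le C_\Lambda\,\rho_h(x),\qquad C_\Lambda:=\frac{\kappa(\Lambda-1)}{\Lambda-\kappa}\ge\kappa.
\]
\end{lemma}

\begin{proof}
Put $e_i=-\nabla_if(x)(y_i-x_i)-\frac\ell2(y_i-x_i)^2$, so that $f(x)-f(y)\le\sum_ie_i$. Let $\rho_i\ge0$ be the $i$th term of \eqref{rhosum}. We show that each index contributes at most $C_\Lambda\rho_i$ to $\sum_ie_i-D_{\Lambda h}(x,y)$. Indices with $x_i=y_i=0$ contribute nothing.

\textbf{Case 1.} If $x_i\ne0$ and $y_i\ne0$, then \eqref{scale} gives $e_i\le\kappa\chi_i(x)\le\kappa\rho_i$.

\textbf{Case 2.} If $x_i=0$ and $y_i\ne0$, then $e_i-\Lambda\mu h\le\kappa(G_i(x)-\mu h)\le\kappa\rho_i$.

\textbf{Case 3.} Let $x_i\ne0$ and $y_i=0$. The number $c=(\Lambda\ell-L)/(\Lambda-1)$ satisfies $L/c=C_\Lambda$ and $\ell=\Lambda^{-1}L+(1-\Lambda^{-1})c$. Therefore
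\[
e_i+\frac{\mu}{\Lambda h}=\frac1\Lambda\Big(q_i(0)+\frac\mu h\Big)+\Big(1-\frac1\Lambda\Big)\Big(\nabla_if(x)x_i-\frac c2x_i^2\Big).
\]
Here $q_i(0)+\mu/h=\chi_i(x)+\mu/h-G_i(x)\le\rho_i$. By \eqref{scale} with $t=0$, we have $\nabla_if(x)x_i-\frac c2x_i^2\le C_\Lambda\chi_i(x)\le C_\Lambda\rho_i$. So the convex combination is at most $C_\Lambda\rho_i$.
\end{proof}

\section{Subspace Newton's method}

The method starts without hysteresis, at $h=1$. It multiplies $h$ by $\Lambda$ whenever the residual falls below a tolerance, and it ends at $h=\nu$.

At iteration $k$, with current level $h$, let $\bar x^k=\cT_h(x^k)$ and
\[
\cI_k:=S(\bar x^k),\qquad \Theta_k:=\{i\in\cI_k:-l_i<z_i(x^k)<u_i\}.
\]
As in \cite{YL}, the Newton equation is imposed only on the inactive set $\Theta_k$:
\begin{equation}\label{newton}
\nabla^2_{\Theta_k:}f(x^k)\,d^k=-\nabla_{\Theta_k}f(x^k),\qquad d^k_i=\bar x^k_i-x^k_i\quad(i\notin\Theta_k).
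\end{equation}
If $\nabla^2_{\Theta_k,\Theta_k}f(x^k)$ is nonsingular or $\Theta_k$ is empty, we define $\tilde x^k:=\Pi_\Omega(x^k+d^k)$ and test whether
\begin{equation}\label{test}
S(\tilde x^k)=\cI_k\quad\text{and}\quad f(\tilde x^k)+D_h(x^k,\tilde x^k)\le f(x^k)-\tfrac12\rho_h(x^k).
\end{equation}

\medskip
\noindent\textbf{Algorithm 1} (Subspace Newton's method with hysteresis continuation).
\begin{description}
\item[S0.] Choose $x^0\in\Omega$, an integer $J\ge1$, a number $\Lambda>1$ with $\Lambda^{J-1}<\nu$, and $\epsilon>0$, $\omega\ge1$. Put $h_j=\Lambda^{j-1}$ and $\epsilon_j=\epsilon\,\omega^{J-j}$ for $1\le j\le J$, and $h_{J+1}=\nu$. Set $k=0$, $j=1$.
\item[S1.] While $j\le J$ and $\rho_{h_j}(x^k)\le\epsilon_j$, record $k_j=k$ and increase $j$ by one.
\item[S2.] With $h=h_j$, compute $\bar x^k$, $\cI_k$ and $\Theta_k$.
\item[S3.] If $\tilde x^k$ is defined and satisfies \eqref{test}, take $x^{k+1}=\tilde x^k$. Otherwise take $x^{k+1}=\bar x^k$.
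\item[S4.] Increase $k$ by one and return to \textbf{S1}.
\end{description}

The iterations performed with $h=h_j$ form \emph{stage} $j$. Write $\phi_\mu:=f+\mu\|\cdot\|_0$, which equals $\phi$ when the box is wide.

\begin{lemma}[Descent property]\label{lem:desc}
An iteration at level $h$ satisfies $S(x^{k+1})=\cI_k$ and
\begin{equation}\label{desc}
\phi_\mu(x^{k+1})\le\phi_\mu(x^k)-\tfrac12\rho_h(x^k)-\mu(1-h^{-1})\,|S(x^k)\triangle S(x^{k+1})|.
\end{equation}
If iterations $k,\dots,k'-1$ all use level $h$, then
\begin{equation}\label{tele}
\frac12\sum_{t=k}^{k'-1}\rho_h(x^t)\le f(x^k)-f(x^{k'})-D_h(x^k,x^{k'}).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{Tdesc} and \eqref{test}, both kinds of step give $S(x^{k+1})=\cI_k$ and
\[
f(x^{k+1})+D_h(x^k,x^{k+1})\le f(x^k)-\tfrac12\rho_h(x^k).
\]
Inserting \eqref{Dlow} gives \eqref{desc}. Summing and using the triangle inequality for $D_h$ gives \eqref{tele}.
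\end{proof}

\section{Convergence analysis}

We first study one Newton step and derive the asymptotic theorem. We then count iterations.

For a point $x^*$ with support $S$, let $\cF:=\{i\in S:\nabla_if(x^*)=0\}$. Let $\delta_*$ be the smallest \emph{positive} number among $|z_i(x^*)-u_i|$ and $|z_i(x^*)+l_i|$ for $i\in S$, with $\delta_*=\infty$ if $S$ is empty. Thus $\delta_*>0$ whether or not strict complementarity holds.

\begin{lemma}\label{lem:newton}
Let $x^*$ be $\tau$-stationary with support $S$. Suppose that $S(x^k)=\cI_k=S$, that $\|z(x^k)-z(x^*)\|<\delta_*$, and that $\nabla^2_{\cF,\cF}f(x^k)\succeq\ell_*I$ with $\ell_*>0$. Then $\tilde x^k$ is defined, $S(\tilde x^k-x^*)\subseteq\cF$, and
\begin{equation}\label{nerr}
\ell_*\|\tilde x^k-x^*\|\le\|\nabla f(x^*)-\nabla f(x^k)-\nabla^2f(x^k)(x^*-x^k)\|.
\end{equation}
The Newton step is accepted if, in addition,
\begin{equation}\label{acc}
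S(\tilde x^k)=S,\qquad f(\bar x^k)\ge f(x^*),\qquad L\|\tilde x^k-x^*\|^2\le f(x^k)-f(x^*).
\end{equation}
\end{lemma}

\begin{proof}
Let $i\in S$, so that $x_i^*=w_i(x^*)$. If $i\in\Theta_k$, the definition of $\delta_*$ gives $z_i(x^*)\in\Omega_i$. Then $x_i^*=z_i(x^*)$ and $i\in\cF$. If $z_i(x^k)\ge u_i$, the same definition gives $z_i(x^*)\ge u_i$, so $\bar x^k_i=u_i=x_i^*$. The lower bound is treated in the same way.

Hence $\Theta_k\subseteq\cF$, the point $\tilde x^k$ is defined, and $e:=x^k+d^k-x^*$ is supported in $\Theta_k$. By \eqref{newton} and $\nabla_{\Theta_k}f(x^*)=0$,
\[
\nabla^2_{\Theta_k,\Theta_k}f(x^k)\,e_{\Theta_k}=\big[\nabla f(x^*)-\nabla f(x^k)-\nabla^2f(x^k)(x^*-x^k)\big]_{\Theta_k}.
\]
Since $|\tilde x_i^k-x_i^*|\le|e_i|$ for all $i$, the first claims follow.

Now assume \eqref{acc}. We have $\langle\nabla f(x^*),\tilde x^k-x^*\rangle=0$, so \eqref{smooth} gives $f(\tilde x^k)\le f(x^k)-\frac12(f(x^k)-f(x^*))$. By \eqref{Tdesc}, $\rho_h(x^k)\le f(x^k)-f(\bar x^k)\le f(x^k)-f(x^*)$. Thus \eqref{test} holds.
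\end{proof}

\begin{theorem}[Global and quadratic convergence]\label{thm1}
Assume \eqref{smooth} and \eqref{tau}, and run Algorithm 1 with any parameters allowed in \textbf{S0}.
\begin{itemize}
\item[(i)] The support $S(x^k)$ is eventually equal to a fixed set $S$. Every accumulation point is $\tau$-stationary and has support $S$.
\item[(ii)] Suppose that $\nabla^2_{\cF,\cF}f\succeq\ell_*I$, with $\ell_*>0$, near an accumulation point $x^*$. Then $x^k\to x^*$, the point $x^*$ is a strict local minimizer of \eqref{P}, and the Newton step is accepted for all large $k$.
\item[(iii)] If moreover $\nabla^2f$ is $M_*$-Lipschitz near $x^*$, then $\|x^{k+1}-x^*\|\le\frac{M_*}{2\ell_*}\|x^k-x^*\|^2$ for all large $k$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The function $\phi_\mu$ is bounded below on $\Omega$. By \eqref{desc}, each of the stages $1,\dots,J$ is finite. In the last stage $h=\nu>1$, so \eqref{desc} shows that the support changes finitely often and that $\rho_\nu(x^k)\to0$. Passing to the limit in \eqref{rhosum}, an accumulation point $x^*$ satisfies
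\[
\chi_i(x^*)=0,\quad G_i(x^*)\ge\mu/\nu\quad(i\in S),\qquad\qquad x_i^*=0,\quad G_i(x^*)\le\mu\nu\quad(i\notin S).
\]
For $i\in S$ this gives $x_i^*=w_i(x^*)\ne0$. So $S(x^*)=S$ and $\rho_\nu(x^*)=0$, and Lemma~\ref{lem:basic}(i) applies.

(ii) Let $x=x^*+e\in\Omega_S$ and $B=S\setminus\cF$. For $i\in B$, stationarity gives $\nabla_if(x^*)e_i=|\nabla_if(x^*)||e_i|$. For small $e$, Taylor's formula then yields
\[
f(x)-f(x^*)\ge\sum_{i\in B}|\nabla_if(x^*)||e_i|+\frac{\ell_*}2\|e_\cF\|^2-O(\|e\|\|e_B\|)-o(\|e\|^2)\ge\frac{\ell_*}4\|e\|^2.
\]
A nearby feasible point outside $\Omega_S$ has a strictly larger support, and so has $\phi\ge\phi(x^*)+\lambda/2$. Hence $x^*$ is a strict local minimizer.

Let $k$ be so large that the support has settled. If $x^k$ lies in a small enough ball around $x^*$, then Lemma~\ref{lem:newton} applies, and \eqref{nerr} gives $\|\tilde x^k-x^*\|=o(\|x^k-x^*\|)$. Also $\bar x^k\in\Omega_S$ is close to $x^*$, because $w$ is continuous. With the growth inequality, this gives \eqref{acc} and $\|\tilde x^k-x^*\|\le\frac12\|x^k-x^*\|$. Some such iterate enters the ball, and induction completes the proof.

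(iii) The right side of \eqref{nerr} is at most $\frac{M_*}2\|x^k-x^*\|^2$.
\end{proof}

To count iterations we need curvature away from the limit. Theorem~\ref{thm:lower} below shows that no bound of order $n^{1/2}$ is possible without control of the condition number.

\begin{assumption}
The gradient $\nabla f$ is $L$-Lipschitz on $\Omega$. There are an integer $m\in[1,n]$ and a number $\ell\in(0,L]$ such that
\begin{itemize}
\item every $x\in\Omega$ with $\phi_\mu(x)\le\phi_\mu(x^0)$ has $\|x\|_0\le m$;
\item inequality \eqref{sc} holds for all $x,y\in\Omega$ with at most $m$ nonzero entries each.
\end{itemize}
\end{assumption}

For strongly convex $f$ one may take $m=n$. For least squares, the second condition holds for some $\ell>0$ whenever any $2m$ columns of the design are linearly independent. Put $\kappa=L/\ell$ and $\Delta=\phi_\mu(x^0)-\min_\Omega\phi_\mu$, and choose the parameters so that
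\begin{equation}\label{par}
\Lambda>\kappa,\qquad h_J=\Lambda^{J-1}<\nu,\qquad
\epsilon=\frac{\mu}{36\kappa^2}\big(h_J^{-1/2}-\nu^{-1/2}\big)^2,\qquad
\omega=\Big(\frac{2\kappa\mu m}{\epsilon}\Big)^{1/J}.
\end{equation}
By \eqref{desc}, all iterates have at most $m$ nonzero entries. Let $K:=k_J$ be the iteration at which the last stage begins.

\begin{lemma}[Length of the stages]\label{lem:count}
Under Assumption A and \eqref{par},
\[
K\le K_0+2JC_\Lambda\omega,\qquad K_0:=\Big\lceil4\kappa\log_+\frac{\Delta}{2\kappa\mu m}\Big\rceil.
\]
\end{lemma}

\begin{proof}
Consider stage 1. Let $y$ minimize $\phi_\mu$ over $\Omega$, and put $E_k=\phi_\mu(x^k)-\phi_\mu(y)$. The point $x^k+(y-x^k)/\kappa$ has at most $\|y\|_0$ nonzero entries outside $S(x^k)$. Inserting it in \eqref{rho} and using \eqref{scale} and \eqref{sc}, we get
\[
\rho_1(x^k)\ge\frac{f(x^k)-f(y)}\kappa-\mu\|y\|_0\ge\frac{E_k-\mu(m-\|y\|_0)}{\kappa}-\mu\|y\|_0\ge\frac{E_k}\kappa-\mu m.
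\]
While $E_k>2\kappa\mu m$, \eqref{desc} therefore gives $E_{k+1}\le(1-\frac1{4\kappa})E_k$. This can happen at most $K_0$ times. Every other iteration of stage 1 lowers $E_k$ by more than $\epsilon_1/2=\kappa\mu m/\omega$. Hence $k_1\le K_0+2\omega$.

Now let $2\le j\le J$. Stage $j$ starts at $x=x^{k_{j-1}}$, where $\rho_{h_{j-1}}(x)\le\epsilon_{j-1}$, and it ends at $x'=x^{k_j}$. Each of its iterations has residual larger than $\epsilon_j$. By \eqref{tele} and Lemma~\ref{lem:gap},
\[
(k_j-k_{j-1})\,\frac{\epsilon_j}2\le f(x)-f(x')-D_{\Lambda h_{j-1}}(x,x')\le C_\Lambda\epsilon_{j-1}=C_\Lambda\omega\epsilon_j.
\]
So $k_j-k_{j-1}\le2C_\Lambda\omega$. Summing over $j$ proves the lemma.
\end{proof}

\begin{lemma}[Freezing of the support]\label{lem:freeze}
Under Assumption A and \eqref{par}, let $S=S(x^K)$. Every $y\in\Omega_S$ with $f(y)\le f(x^K)$ satisfies
\begin{equation}\label{margin}
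\sqrt{G_i(y)}\ge\sqrt{\mu/\nu}+\kappa\sqrt\epsilon\quad(i\in S),\qquad G_i(y)<\mu\nu\quad(i\notin S).
\end{equation}
Consequently $S(x^k)=\cI_k=S$ for all $k\ge K$.
\end{lemma}

\begin{proof}
Write $x=x^K$, so that $\rho_{h_J}(x)\le\epsilon$. By \eqref{sc} and $f(y)\le f(x)$, and then by \eqref{scale} with $c=\ell/2$,
\[
\frac\ell4\|y-x\|^2\le-\langle\nabla f(x),y-x\rangle-\frac\ell4\|y-x\|^2\le2\kappa\sum_{i\in S}\chi_i(x)\le2\kappa\epsilon.
\]
Thus $\|y-x\|^2\le8\kappa^2\epsilon/L$. The map $z$ is $2$-Lipschitz, so Lemma~\ref{lem:basic}(ii) gives $|\sqrt{G_i(y)}-\sqrt{G_i(x)}|\le4\kappa\sqrt\epsilon$. By \eqref{rhosum}, $G_i(x)\ge\mu/h_J-\epsilon$ on $S$ and $G_i(x)\le\mu h_J+\epsilon$ off $S$. Therefore
\[
\sqrt{G_i(y)}\ge\sqrt{\mu/h_J}-5\kappa\sqrt\epsilon\quad(i\in S),\qquad
\sqrt{G_i(y)}\le\sqrt{\mu h_J}+5\kappa\sqrt\epsilon\quad(i\notin S).
\]
Since $6\kappa\sqrt\epsilon=\sqrt{\mu/h_J}-\sqrt{\mu/\nu}\le\sqrt{\mu\nu}-\sqrt{\mu h_J}$, we obtain \eqref{margin}.

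Suppose that $k\ge K$, $S(x^k)=S$ and $f(x^k)\le f(x^K)$. Then \eqref{margin} gives $\cI_k=S$, and Lemma~\ref{lem:desc} gives $S(x^{k+1})=S$ and $f(x^{k+1})\le f(x^k)$. The last claim follows by induction.
\end{proof}

We can now state the main result.

\begin{theorem}[Global and quadratic convergence with explicit iteration bounds]\label{thm2}
Let \eqref{tau} and Assumption A hold, and run Algorithm 1 with the parameters \eqref{par}.
\begin{itemize}
\item[(i)] The iterates converge to a $\tau$-stationary point $x^*$, which is a strict local minimizer of \eqref{P}. Moreover $S(x^k)=S(x^*)$ for all $k\ge K$, where
\begin{equation}\label{Kbound}
K\le K_0+2JC_\Lambda\left(\frac{72\,\kappa^3m}{(h_J^{-1/2}-\nu^{-1/2})^2}\right)^{1/J}.
\end{equation}
\item[(ii)] Let $\nabla^2f$ be $M$-Lipschitz on $\Omega$, with $M>0$, and put
\[
r_*:=\min\Big\{\frac{\delta_*}3,\ \frac{\ell}{M\sqrt\kappa}\Big\},\qquad
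K_1:=K+\Big\lceil4\kappa\log_+\frac{\sqrt{\lambda/L}}{r_*}\Big\rceil.
\]
For every $k\ge K_1$ the Newton step is accepted, and
\[
\|x^{k+1}-x^*\|\le\frac M{2\ell}\|x^k-x^*\|^2,\qquad \|x^k-x^*\|\le\frac{2\ell}M\,2^{-2^{k-K_1}}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) The bound \eqref{Kbound} is Lemma~\ref{lem:count}. By Lemma~\ref{lem:freeze}, $S(x^k)=S$ for $k\ge K$. Since $|S|\le m$, the function $f$ is $\ell$-strongly convex on $\Omega_S$, and $\nabla^2_{S,S}f\succeq\ell I$ there. Let $x^*$ be its minimizer on $\Omega_S$.

For $k\ge K$, the point $x^k+(x^*-x^k)/\kappa$ lies in $\Omega_S$, so its switching cost is at most zero. Inserting it in \eqref{rho} gives $\rho_h(x^k)\ge(f(x^k)-f(x^*))/\kappa$ for every $h\ge1$. With $h=h_J$ this shows that $f(x^K)-f(x^*)\le\kappa\epsilon$. With $h=\nu$ and \eqref{desc}, it shows that this gap shrinks by the factor $1-\frac1{2\kappa}$ at each later iteration. Since $f(x^k)-f(x^*)\ge\frac\ell2\|x^k-x^*\|^2$,
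\begin{equation}\label{lin}
\|x^k-x^*\|^2\le\frac{2\kappa^2\epsilon}L\,e^{-(k-K)/(2\kappa)}\le\frac\lambda L\,e^{-(k-K)/(2\kappa)}\qquad(k\ge K).
\end{equation}
So $x^k\to x^*$. The remaining claims follow from Theorem~\ref{thm1} with $\ell_*=\ell/2$.

(ii) Let $k\ge K_1$. By \eqref{lin}, $\|x^k-x^*\|\le r_*$, and hence $\|z(x^k)-z(x^*)\|\le2r_*<\delta_*$. Lemma~\ref{lem:newton} with $\ell_*=\ell$ gives
\[
\|\tilde x^k-x^*\|\le\frac M{2\ell}\|x^k-x^*\|^2\le\frac{\|x^k-x^*\|}{2\sqrt\kappa}.
\]
We check the three conditions in \eqref{acc}. For $i\in\cF$ we have $G_i(x^*)=L(x_i^*)^2/2$. By \eqref{margin} and \eqref{lin}, $(x_i^*)^2>2\kappa^2\epsilon/L\ge\|\tilde x^k-x^*\|^2$. As $\tilde x^k$ and $x^*$ agree outside $\cF$, this gives $S(\tilde x^k)=S$. Next, $f(\bar x^k)\ge f(x^*)$ because $\bar x^k\in\Omega_S$. Finally,
\[
L\|\tilde x^k-x^*\|^2\le\tfrac\ell4\|x^k-x^*\|^2\le f(x^k)-f(x^*).
\]
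Thus $x^{k+1}=\tilde x^k$. The last estimate follows by induction from $\frac M{2\ell}\|x^{K_1}-x^*\|\le\frac12$.
\end{proof}

The bound \eqref{Kbound} involves no property of the limit $x^*$. The distance $\delta_*$ to the faces of the box affects only $K_1$, and only through a logarithm.

\begin{corollary}\label{cor}
Let \eqref{tau} and Assumption A hold. The parameters in \eqref{par} can be chosen so that the following hold.
\begin{itemize}
\item[(i)] If $\tau L<\kappa^{2-2J}$, or if the box is wide and $\tau L<\kappa^{1-J}$, then $K\le K_0+O(m^{1/J})$. The constant depends only on $\kappa$, $J$ and $\tau L$.
\item[(ii)] If $\tau L\le2n^{-c}$ for some $c>0$, then $K\le K_0+O(\log n)$ as $n\to\infty$. The constant depends only on $\kappa$ and $c$. The case $c=1$ covers every $\tau$ allowed by the convergence theorem of \cite{YL}.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Put $\nu_0=(\tau L)^{-1/2}$ in the first case and $\nu_0=(\tau L)^{-1}$ in the second. Then $\nu\ge\nu_0>\kappa^{J-1}$. Choose $\Lambda>\kappa$ with $\Lambda^{J-1}<\nu_0$ and apply \eqref{Kbound}.

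(ii) Here $\nu>\nu_0:=\sqrt{n^c/2}$, and $\nu_0\ge4$ for large $n$. Take $\Lambda=2\kappa$, so that $C_\Lambda<2\kappa$. Let $J$ be the largest integer with $4(2\kappa)^{J-1}\le\nu_0$. Then $(h_J^{-1/2}-\nu^{-1/2})^2\ge1/(4h_J)$, and \eqref{Kbound} gives
\[
K\le K_0+8J\kappa^2(144\kappa^2n)^{1/J}.
\]
Clearly $J=O(\log n)$. Maximality gives $n^c<32(2\kappa)^{2J}$, so $n^{1/J}$ is bounded.

Finally, \cite{YL} requires $\tau<2\overline\alpha\delta\beta/(nL^2)$, where their parameters satisfy $\overline\alpha\le1$, $\beta<1$ and $\delta<\ell_*\le L$. Hence $\tau L<2/n$.
\end{proof}

\section{Lower bounds}

In this section $x^0=0$, and all boxes are wide and satisfy \eqref{tau}. All losses are $C^\infty$ with $\ell I\preceq\nabla^2f\preceq LI$ on $\R^n$, so Assumption A holds with $m=n$. By \eqref{char}, a $\tau$-stationary point $x$ is then the unique minimizer of $f$ on $\Omega_{S(x)}$.

\subsection{Methods with a fixed threshold}

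BNL0R and PIHT with step $\tau$ produce feasible iterates that satisfy
\begin{equation}\label{fixed}
S(x^{k+1})\subseteq S(x^k)\cup\{i:|x_i^k-\tau\nabla_if(x^k)|\ge\sqrt{2\tau\lambda}\}.
\end{equation}

\begin{proposition}\label{prop:slow}
Let $n\ge3$, $U=8\sqrt n$, $\Omega=[-U,U]^n$, $0<\tau<8/11$, $\lambda=\tau/2$, and
\[
f(x)=\frac12\|x\|^2-\frac18\sum_{i=1}^{n-2}x_ix_{i+1}-\frac{0.9\,x_n}U\sum_{i=1}^{n-1}x_i-2x_1-3Ux_n.
\]
Then one may take $\ell=5/8$ and $L=11/8$. There is exactly one $\tau$-stationary point $x^*$, and it satisfies strict complementarity. Every feasible sequence with $x^0=0$ and \eqref{fixed} has $S(x^k)\ne S(x^*)$ and $\|x^k-x^*\|\ge0.9$ for all $k<n-1$.
\end{proposition}

\begin{proof}
The Hessians of the two coupling terms have norms at most $1/4$ and $1/8$. This gives $\ell$ and $L$. Note that $\sqrt{2\lambda/\tau}=1$.

A $\tau$-stationary point $x$ exists by Theorem~\ref{thm1}. Since $f(|x|)\le f(x)$, uniqueness on $\Omega_{S(x)}$ gives $x\ge0$. Then $\nabla_nf(x)\le-2U$, so $x_n=U$. For $i<n$, the number $x_i-\nabla_if(x)$ equals $0.9$, plus $1/8$ of the sum of the neighbours of $x_i$ in the chain $x_1,\dots,x_{n-1}$, plus $2$ if $i=1$. So every nonzero $x_i$ is at least $0.9$. By \eqref{char}, $x_1\ne0$. If $x_i\ne0$ and $i+1<n$, then $x_{i+1}\ne0$, because $0.9+0.9/8>1$.

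Thus $x$ has full support and is the minimizer $x^*$ of $f$ on $\Omega$. The same formula gives $\max_{i<n}x_i^*\le2.9/(1-\frac14)<4$. So only the bound $x_n\le U$ is active, and its multiplier is positive.

Suppose that $S(x^k)\subseteq\{1,\dots,k\}\cup\{n\}$. For $k+2\le i<n$ we have $x_i^k=0$ and $|\nabla_if(x^k)|\le0.9<1$, so $x_i^{k+1}=0$ by \eqref{fixed}. By induction, $x^k_{n-1}=0$ for all $k<n-1$.
\end{proof}

For $\tau$ a small enough constant multiple of $1/n$, this instance satisfies all hypotheses of the theorem in \cite{YL}. This includes their requirement that $\lambda<\frac\tau2|\nabla_if(0)|^2$ whenever $\nabla_if(0)\neq0$. Here $\Delta=O(n)$, $\delta_*\ge1$, and $M$ may be taken arbitrarily small. By Theorem~\ref{thm2} and Corollary~\ref{cor}(ii), Algorithm 1 reaches $x^*$ exactly in $O(\log n)$ iterations.

\subsection{Arbitrary methods}

A \emph{method} knows $\Omega,\lambda,\tau,\ell,L$. It adaptively queries points of $\Omega$ and receives the value and the derivatives of all orders of $f$ at each of them. It \emph{succeeds} if it outputs the support of some $\tau$-stationary point. Algorithm 1 makes at most two queries per iteration.

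The first result shows that the logarithmic order in Corollary~\ref{cor}(ii) is optimal over instances in which $1/\tau$ and $\Delta/\lambda$ are polynomial in $n$.

\begin{proposition}\label{prop:log}
Let $\kappa>1$, $L=1/\ell=\sqrt\kappa$, $\lambda>0$, $0<\tau<1/L$, and $n=2^d+1$ with $d\ge1$. Every deterministic method that makes fewer than $d$ queries fails on some instance with $\Delta\le n^c\lambda/\tau$, where $c$ depends only on $\kappa$.
\end{proposition}

\begin{proof}
Fix $\psi\in C^\infty(\R)$, supported in $[-\frac34,\frac34]$, with $\psi(t)=t$ on $[-\frac12,\frac12]$. Let $\xi\in(0,\frac14]$, $b=\sqrt{2\lambda/\tau}$, $B=2bn\xi^{-d-1}/\ell$ and $\Omega=[-B,B]^n$. For $\sigma\in\{\pm1\}^d$ put $c_k(\sigma)=B\sum_{i=1}^k\sigma_i\xi^i$ and
\[
g_\sigma(t)=\frac{t^2}2-\sum_{k=1}^d\sigma_kB^2\xi^{2k-1}\,\psi\Big(\frac{t-c_{k-1}(\sigma)}{B\xi^{k-1}}\Big).
\]
The $k$th term is supported in $I_k=c_{k-1}(\sigma)+B\xi^{k-1}[-\frac34,\frac34]$, and it is affine on $I_{k+1}\subset I_k$. Hence $|g_\sigma''-1|\le\xi\|\psi''\|_\infty$ and $g'_\sigma(c_d(\sigma))=0$.

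Index the coordinates by $0$ and by $\varsigma\in\{\pm1\}^d$, and let
\[
f_\sigma(x)=g_\sigma(x_0)+\frac12\sum_\varsigma\Big(x_\varsigma-\frac{\xi}{\sqrt n}\big(x_0-c_d(\varsigma)\big)\Big)^2.
\]
Then $\|\nabla^2f_\sigma-I\|=O(\xi)$. Fix $\xi$, depending only on $\kappa$, so that the spectrum lies in $[\ell,L]$. The unconstrained minimizer $x^\sigma$ lies in $\Omega$, and $\Delta\le LnB^2/2\le n^c\lambda/\tau$. The entry of $x^\sigma$ with index $\sigma$ is zero. All its other entries have modulus at least $B\xi^{d+1}/\sqrt n=2b\sqrt n/\ell$.

If $x$ is $\tau$-stationary, then \eqref{char} gives
\[
\ell\|x-x^\sigma\|^2\le\langle\nabla f_\sigma(x),x-x^\sigma\rangle\le b\sqrt n\,\|x-x^\sigma\|.
\]
So $S(x^\sigma)\subseteq S(x)$, and therefore $x=x^\sigma$. A successful method must thus determine $\sigma$.

Given $\sigma_1,\dots,\sigma_{k-1}$, the two possible intervals $I_{k+1}$ are disjoint. When the $k$th query is made, choose $\sigma_k$ so that its coordinate $x_0$ lies outside $I_{k+1}$. The answer then depends only on $\sigma_1,\dots,\sigma_k$. After $d-1$ queries, both values of $\sigma_d$ remain consistent with all answers.
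\end{proof}

The second result shows that for large $\tau$ the case $J=1$ of Corollary~\ref{cor}(i) is optimal up to a logarithm. In particular, the faster bounds cannot hold without a restriction linking $\tau$ and $\kappa$.

\begin{theorem}\label{thm:lower}
Let $L=1$, $\ell=1/\kappa$ and $\kappa^{-1/2}<\tau<1$. There are $\lambda,U,c>0$, depending only on $\kappa$ and $\tau$, with the following property for all large $n$. For every randomized method that makes at most $cn/\log n$ queries, there is an instance with $\Omega=[-U,U]^n$ and $\Delta=O(n)$ on which it succeeds with probability at most $2/n$.
\end{theorem}

\begin{proof}
\emph{Step 1: the instances.} Choose $b\in(1/\tau,\sqrt\kappa)$, $\lambda=\tau b^2/2$ and $U=2\kappa$. Then $\sqrt{2\lambda/\tau}=b$ and $\sqrt{2\tau\lambda}=\tau b>1$. Put $\vartheta=1-1/\kappa$ and $t_b=(b-1)/\vartheta\in(0,\kappa)$, and define
\[
\Psi(t)=\begin{cases}1+\vartheta t,&t>t_b,\\0,&t\le t_b,\end{cases}
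\qquad\qquad \Phi(q)=\int_q^\kappa(\Psi(t)-t)\,dt.
\]
The function $\Psi$ is nondecreasing, with $\Psi(\kappa)=\kappa$. Direct integration gives
\[
\Phi(q)=\frac{\kappa-b^2}{2\vartheta}+\frac{q^2}2\quad(0\le q\le t_b),\qquad
\Phi(q)=\frac{(\kappa-q)^2}{2\kappa}\quad(t_b\le q\le\kappa).
\]
So $\Phi>0$ on $[0,\kappa)$. Fix $\delta\in(0,1)$ such that $t_b+2\delta<\kappa$ and $\Phi>7\kappa\delta$ on $[0,t_b+2\delta]$. Let
\[
N=\lceil\kappa/\delta\rceil,\qquad s=\lceil6U^2\delta^{-2}\log n\rceil,\qquad R=\lfloor n/(sN)\rfloor.
\]

Take disjoint blocks of indices $B_1,\dots,B_R$, each made of $s$ groups of size $N$. Let $A_j\subset B_j$ contain one index from each group, all chosen independently and uniformly, and let $A=\bigcup_jA_j$. Put $v^j=\mathbf 1_{A_j}-\frac1N\mathbf 1_{B_j}$ and $y_j(x)=\langle v^j,x\rangle/s$. Define
\begin{gather*}
P=\{p\in\R^R_+:\ p_1=\kappa,\ \ 0\le p_j-p_{j+1}\le\delta\ \text{ for } j<R\},\\
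H_0(y)=\max_{p\in P}\big\{\langle p,y-3\delta\mathbf 1\rangle-\tfrac12\|p\|^2\big\}.
\end{gather*}
The function $H_0$ is convex, with $1$-Lipschitz gradient $\Pi_P(y-3\delta\mathbf 1)$. Let $H$ be its convolution with a smooth probability density supported in the ball of radius $\delta$. Then $0\preceq\nabla^2H\preceq I$, $\nabla H\in P$, and $\|\nabla H-\nabla H_0\|\le\delta$. The loss is
\[
f_A(x)=\tfrac12\|x\|^2-\langle\mathbf 1,x\rangle-\vartheta s\,H(y(x)).
\]
The vectors $v^j$ are orthogonal and $\|v^j\|^2\le s$, so $\kappa^{-1}I\preceq\nabla^2f_A\preceq I$. Moreover
\[
z(x)=\mathbf 1+\vartheta\sum_jp_jv^j,\qquad p=\nabla H(y(x)).
\]
All entries of $z(x)$ lie in $[0,\kappa]$, and those outside $A$ lie in $[0,1]$. In particular $\Delta\le\frac\kappa2\|\nabla f_A(0)\|^2\le\kappa^3n/2$.

\emph{Step 2: every $\tau$-stationary point $x$ has support $A$.} By \eqref{char}, each index satisfies either $x_i=0$ and $z_i(x)\le b$, or $x_i=z_i(x)>1$. Hence $S(x)\subseteq A$. Let $\hat p=\nabla H_0(y(x))$. For $i\in A_j$,
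\begin{equation}\label{on}
\kappa\ge x_i\ge\Psi\big((1-1/N)p_j\big)\ge\Psi(\hat p_j-2\delta).
\end{equation}
Since $y_j(x)$ is $1-1/N$ times the average of these entries, $y_j(x)\ge\Psi(\hat p_j-2\delta)-\delta$.

Put $\hat p_0=\kappa$. The shifted vector $(\hat p_0,\dots,\hat p_{R-1})$ belongs to $P$, so the projection inequality gives
\[
\sum_{j=1}^R\big(y_j(x)-3\delta-\hat p_j\big)(\hat p_{j-1}-\hat p_j)\le0.
\]
For $t\in[\hat p_j,\hat p_{j-1}]$, the first factor is at least $\Psi(t-3\delta)-t-4\delta$. Therefore
\[
0\ge\int_{\hat p_R}^\kappa\big(\Psi(t-3\delta)-t-4\delta\big)\,dt\ge\Phi(\hat p_R)-7\kappa\delta.
\]
By the choice of $\delta$, we get $\hat p_j\ge\hat p_R>t_b+2\delta$ for all $j$. Now \eqref{on} gives $S(x)=A$.

\emph{Step 3: a query reveals at most $N$ further blocks.} Let $i\ge1$, and suppose that $y_j\le3\delta$ for all $j>i$. Given $p\in P$, replace $p_j$ by $(p_i-(j-i)\delta)_+\le p_j$ for every $j>i$. The new vector lies in $P$, and the objective defining $H_0(y)$ does not decrease. So $H_0(y)$ is unchanged if we add the constraints $p_j=0$ for $j>i+N$.

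Let $f_A^{(i)}$ be constructed like $f_A$, with these constraints added to $P$. It depends only on $A_1,\dots,A_{i+N}$. It coincides with $f_A$ near every point $x$ such that $y_j(x)\le\delta$ for all $j>i$.

Fix the random bits of a method that makes $Q\le(R-2)/N$ queries. Consider the modified run in which query $t$ is answered by $f_A^{(i_t)}$, where $i_t=1+(t-1)N$. The $t$th query point $x$ then depends only on $A_1,\dots,A_{i_t}$. Condition on these sets and let $j>i_t$. The number $sy_j(x)$ is a sum of $s$ independent centered variables, each confined to an interval of length $2U$. By Hoeffding's inequality,
\[
\Pr\big(y_j(x)>\delta\big)\le\exp\big(-s\delta^2/(2U^2)\big)\le n^{-3}.
\]
A union bound over $t$ and $j$ shows that the true and modified runs agree with probability at least $1-1/n$. The output of the modified run is independent of $A_R$, so it equals $A$ with probability at most $N^{-s}\le1/n$.

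The success probability, averaged over $A$ and the random bits, is therefore at most $2/n$. Hence it is at most $2/n$ for some fixed $A$. Finally, $(R-2)/N\ge cn/\log n$ for a suitable $c$ and all large $n$.
\end{proof}

\section{Conclusion}

We have given a subspace Newton's method for \eqref{P} that converges globally and quadratically, with explicit bounds on when the support freezes and when the quadratic phase begins. For a bounded condition number and the range of $\tau$ used in \cite{YL}, the dependence of the identification time on the dimension drops from at least linear to logarithmic, which is the optimal order for deterministic methods. We do not know whether the exponent $1/J$ is optimal for $J\ge2$, or what the complexity is for $\kappa^{-1}\le\tau L\le\kappa^{-1/2}$. The dependence on $\kappa$ has not been optimized, and the method has not been tested numerically.

\begin{thebibliography}{99}
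\bibitem{CRT} Cand\`es, E.J., Romberg, J., Tao, T.: Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. IEEE Trans. Inform. Theory \textbf{52}, 489--509 (2006)
\bibitem{BKM} Bertsimas, D., King, A., Mazumder, R.: Best subset selection via a modern optimization lens. Ann. Statist. \textbf{44}, 813--852 (2016)
\bibitem{BD} Blumensath, T., Davies, M.E.: Iterative thresholding for sparse approximations. J. Fourier Anal. Appl. \textbf{14}, 629--654 (2008)
\bibitem{ZPX} Zhou, S., Pan, L., Xiu, N.: Newton method for $\ell_0$-regularized optimization. Numer. Algorithms \textbf{88}, 1541--1570 (2021)
\bibitem{JJL} Jiao, Y., Jin, B., Lu, X.: A primal dual active set with continuation algorithm for the $\ell^0$-regularized optimization problem. Appl. Comput. Harmon. Anal. \textbf{39}, 400--426 (2015)
\bibitem{HJLL} Huang, J., Jiao, Y., Liu, Y., Lu, X.: A constructive approach to $L_0$ penalized regression. J. Mach. Learn. Res. \textbf{19}(10), 1--37 (2018)
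\bibitem{NSH} Nutini, J., Schmidt, M., Hare, W.: ``Active-set complexity'' of proximal gradient: how long does it take to find the sparsity pattern? Optim. Lett. \textbf{13}, 645--655 (2019)
\bibitem{Lu} Lu, Z.: Iterative hard thresholding methods for $\ell_0$ regularized convex cone programming. Math. Program. \textbf{147}, 125--154 (2014)
\bibitem{WPY} Wu, Y., Pan, S., Yang, X.: An inexact projected regularized Newton method for fused zero-norms regularization problems. arXiv:2312.15718
\bibitem{WWHPY} Wu, Y., Wu, P., Hu, Y., Pan, S., Yang, X.: A globalized semismooth Newton method for prox-regular optimization problems. arXiv:2509.05765 (2025)
\bibitem{XTY} Xia, Z., Tao, M., Yin, G.: KL-guided support selection and subspace cubic Newton methods for sparse optimization. arXiv:2611.22940 (2026)
\bibitem{YL} Ye, Y., Li, Q.: Subspace Newton's method for $\ell_0$-regularized optimization problems with box constraint. arXiv:2505.17382 (2025)
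\bibitem{FJS} Facchinei, F., J\'udice, J., Soares, J.: An active set Newton algorithm for large-scale nonlinear programs with box constraints. SIAM J. Optim. \textbf{8}, 158--186 (1998)
\bibitem{Zhang} Zhang, T.: Adaptive forward-backward greedy algorithm for learning sparse representations. IEEE Trans. Inform. Theory \textbf{57}, 4689--4708 (2011)
\bibitem{MR} Mielke, A., Roub\'{\i}\v{c}ek, T.: Rate-Independent Systems: Theory and Application. Springer (2015)
\bibitem{KNS} Karimi, H., Nutini, J., Schmidt, M.: Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. In: ECML PKDD, pp. 795--811 (2016)
\bibitem{NY} Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\bibitem{Nem} Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity \textbf{10}, 451--463 (1994)
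\bibitem{YJNP} Yedla, A., Jian, Y.-Y., Nguyen, P.S., Pfister, H.D.: A simple proof of Maxwell saturation for coupled scalar recursions. IEEE Trans. Inform. Theory \textbf{60}, 6943--6965 (2014)
\end{thebibliography}

\end{document}
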